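# Exponential Lower Bounds for Recursive Shape Expressions with Inheritance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inheritance mechanism of the Shape Expressions language (ShEx) lets several parents share an ancestor, but does not let a disjunction be extended. We measure both decisions by their effect on the size of schemas. If disjunctions can be extended, with all descendants agreeing on the disjunct, then some recursive schemas of size $N$ need size $2^{\Omega(N^{1/4})}$ in ShEx with inheritance, even on graphs of out-degree two. If shared ancestors are forbidden, then some recursive schemas of size $N$ grow to size $2^{\Omega(N^{1/8})}$. The bounds use no complexity assumption. They hold against all stratified schemas of the formal language, which has negation and arbitrary node constraints but no inverse properties. Both follow from a theorem that turns a stratified schema for a certain greatest fixed point into a monotone circuit.

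**Keywords:** RDF · ShEx · multiple inheritance · succinctness · monotone circuits

## 1 Introduction

Shape Expressions (ShEx) is a schema language for RDF. A schema associates each label with a condition on the outgoing triples of a node. Conditions can refer to the labels of neighbouring nodes. Such recursion is interpreted by greatest fixed points, with stratified negation [4].

Boneva, Labra Gayo, Prud'hommeaux, Thornton and Waagmeester [5] added inheritance to ShEx so that definitions can be reused. Their treatment of multiple inheritance rests on two decisions. First, an ancestor reached along several paths contributes its triples only once. Second, a disjunction cannot be extended. They justify the latter by the lack of use cases, and by the bookkeeping needed to make all descendants agree on one disjunct. This leaves open whether a schema author can always work around the restriction cheaply, and whether shared ancestors could be dropped as well.

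In this paper, we answer both questions negatively.

- Replacing extended disjunctions by the constructs of [5] can take a recursive schema from size $N$ to size $2^{\Omega(N^{1/4})}$, even if only graphs of out-degree two matter (Theorem 2).
- Removing shared ancestors can take a recursive schema from size $N$ to size $2^{\Omega(N^{1/8})}$, even if all other forms of inheritance remain available (Theorem 3).

The small schemas use neither negation nor repetition. The lower bounds apply to every stratified schema in the sense of Definition 1, with any number of strata and auxiliary labels.

The main obstacle is negation. With negation and nested uses of $\mathsf{extends}$, a schema can simulate an arbitrary Boolean circuit at a single node, and no superpolynomial circuit lower bound is known for a function in NP. We avoid this obstacle by applying a monotone function recursively to its own values. Theorem 1 shows that any stratified schema for the resulting greatest fixed point yields a *monotone* circuit for the function. Known lower bounds for monotone circuits then apply.

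Sect. 2 gives an example and recalls the language, and Sect. 3 defines its two variants. Sect. 4 relates schemas to monotone circuits, and Sect. 5 derives the lower bounds. Limitations and related work are discussed in Sect. 6. The appendix contains the remaining proofs.

## 2 Motivating example and background

Consider the following description of the people and companies who pay a publisher. Here $T$ accepts every node, and $\_$ is the empty set of parents.

$$
\begin{aligned}
\mathit{Person}&\to \mathsf{extends}\ \_\ \langle \mathit{name}\,@T\,;\ \mathit{born}\,@T\rangle\\
\mathit{Company}&\to \mathsf{extends}\ \_\ \langle \mathit{name}\,@T\,;\ \mathit{vat}\,@T\rangle\\
\mathit{Payer}&\to \mathsf{extends}\ \mathit{Person}\ \langle\varepsilon\rangle\ \ \mathsf{or}\ \ \mathsf{extends}\ \mathit{Company}\ \langle\varepsilon\rangle\\
\mathit{Subscriber}&\to \mathsf{extends}\ \mathit{Payer}\ \langle \mathit{plan}\,@T\rangle\\
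\mathit{Donor}&\to \mathsf{extends}\ \mathit{Payer}\ \langle \mathit{gift}\,@T\rangle\\
\mathit{Patron}&\to \mathsf{extends}\ \mathit{Subscriber},\mathit{Donor}\ \langle\varepsilon\rangle
\end{aligned}
$$

A *Patron* inherits from *Payer* along two paths, which form a *diamond*. It should be a person on both paths or a company on both. The language of [5] accepts the diamond but rejects the definition of *Payer*.

This example is easy to repair. We can move the choice into the triple expression of *Payer*, and we can remove the diamond by copying the *gift* constraint into *Patron*. We will see that in general neither repair can be made at polynomial cost.

**Background.** A graph is a finite set of triples $(v,p,o)$, and there are infinitely many IRIs to name its nodes. The *neighbourhood* of $v$ is the set of triples with subject $v$. Its cardinality is the *out-degree* of $v$. The triple expressions $e$, shapes $h$ and shape expressions $u$ of [5] are

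$$
\begin{aligned}
e&::=\varepsilon\ \ \big|\ \ p\,@z\ \ \big|\ \ (e\mid e)\ \ \big|\ \ (e\,;e)\ \ \big|\ \ e^*\\
h&::=[\mathsf{closed}]\ [\mathsf{extra}\ P]\ \langle e\rangle\\
u&::=h\ \ \big|\ \ \mathsf{extends}\ X\ h\ \ \big|\ \ c\ \ \big|\ \ u\ \mathsf{or}\ u\ \ \big|\ \ u\ \mathsf{and}\ u\ \ \big|\ \ \mathsf{not}\ u .
\end{aligned}
$$

Here $z$ is a label, $X$ is a set of extendable labels, and $P$ is a set of properties, empty if omitted. The *node constraint* $c$ is any Boolean function on nodes.

A *schema* gives a definition $\mathrm{def}(z)$ to each of finitely many labels. A *simple* label is defined by a shape expression. An *extendable* label $x$ is defined by an expression $\mathsf{extends}\ X\ h\ [\mathsf{and}\ u]$, and may be declared *abstract*. We call $\mathsf{extends}\ X\ h$ the *head* of this definition and the elements of $X$ the *parents* of $x$. The parent relation is acyclic.

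We write $\mathrm{te}(x)$ for the triple expression of $h$, and $\mathrm{restr}(x)$ for the restriction $u$. The set $\mathrm{anc}(x)$ consists of $x$ and its ancestors, and $\mathrm{anc}(X)=\bigcup_{x\in X}\mathrm{anc}(x)$. The *size* of a schema is its number of symbols, where a label, property or node constraint counts as one symbol.

A *typing* is a set of pairs (node, label). Under a typing, satisfaction by a subset $M$ of the neighbourhood of $v$ is defined as follows.

- $M$ satisfies $\varepsilon$ if it is empty. It satisfies $p\,@z$ if it consists of one triple $(v,p,o)$ and $o$ has label $z$. The operator $\mid$ is choice, while $;$ and $*$ split $M$ into two, respectively any number of, disjoint parts.
- A triple is *ignorable* for $h$ if it satisfies no constraint $p\,@z$ of $e$ and, in addition, either its property is in $P$, or $h$ is not closed and its property does not occur in $e$. Then $M$ satisfies $h$ if some $M_0\subseteq M$ satisfies $e$ and all other triples of $M$ are ignorable. This restates line 17 of the semantics in [5].
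- $M$ satisfies $\mathsf{extends}\ X\ h$ if there is a partition
$$M=M'\uplus\biguplus_{x\in \mathrm{anc}(X)}M_x \tag{1}$$
such that $M'$ satisfies $h$, each $M_x$ satisfies $\mathrm{te}(x)$, and each union $\bigcup_{x'\in\mathrm{anc}(x)}M_{x'}$ satisfies $\mathrm{restr}(x)$ if that is present.
- Node constraints are evaluated on $v$, and the Boolean operators are classical.

A node satisfies an expression if its neighbourhood does. If $z$ is abstract, let $\mathrm{def}^*(z)$ be the disjunction of the definitions of its non-abstract descendants. Otherwise let $\mathrm{def}^*(z)=\mathrm{def}(z)$.

To *unfold* an expression, attach to each $\mathsf{extends}\ X\ h$ the expressions $\mathrm{te}(x)$ and $\mathrm{restr}(x)$ for all $x\in\mathrm{anc}(X)$, and repeat. An occurrence of $p\,@z'$ in the unfolding is *negative* if it is below an odd number of negations, or lies in a shape that declares $p$ extra.

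**Definition 1 (stratified schema).** A schema is *stratified* if all unfoldings are finite and its labels can be partitioned into strata $Z_1,\dots,Z_r$ as follows. If $z\in Z_i$ and $p\,@z'$ occurs in the unfolding of $\mathrm{def}^*(z)$, then $z'\in Z_j$ for some $j\le i$, with $j<i$ if the occurrence is negative.

When $\mathsf{extends}$ occurs only in heads, every schema that is well-defined in the sense of [5] is stratified. The dependency graph of [5] does not record other occurrences of $\mathsf{extends}$. We do record them, to exclude circular definitions such as $x\to\mathsf{extends}\ \_\ \langle\varepsilon\rangle\ \mathsf{and}\ \mathsf{not}\ \mathsf{extends}\ x\ \langle\varepsilon\rangle$.

The *maximal typing* is built one stratum at a time. With the lower strata fixed, stratum $i$ is the greatest solution of the monotone equations
$$v\text{ has label }z\iff v\text{ satisfies }\mathrm{def}^*(z)\qquad(z\in Z_i).$$
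A node *conforms* to the labels that it has in this typing. Two schemas with a distinguished label $z$ are *equivalent* on a class of graphs if the same nodes conform to $z$ in each graph of the class. The default class is that of all graphs.

A *monotone circuit* has binary AND and OR gates and may use constants. We write $\mathrm{mon}(f)$ for the least number of gates in a monotone circuit for $f$.

## 3 Syntax and semantics of the two variants

The first variant is more restrictive than [5].

**Definition 2 (diamond-free schema).** A schema is *diamond-free* if, for every expression $\mathsf{extends}\ X\ h$ in it, the sets $\mathrm{anc}(x)$ with $x\in X$ are pairwise disjoint.

This includes all schemas with single inheritance or without inheritance.

The second variant allows disjunctions to be extended. We use the reading described under "Design choices" in [5], in which all descendants use the same disjunct. We define only the fragment that our examples need.

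**Definition 3 (disjunctive schema).** In a *disjunctive schema*, an extendable label is defined by a disjunction of one or more *alternatives*, each of the form $\mathsf{extends}\ X\ h\ [\mathsf{and}\ u]$. The parent relation, taken over all alternatives, is acyclic. There is no $\mathsf{not}$, no $\mathsf{extra}$ and no abstract label, and $\mathsf{extends}$ occurs only in heads of alternatives.

A *selection* picks one alternative for every extendable label, and thereby determines $\mathrm{anc}$, $\mathrm{te}$ and $\mathrm{restr}$. A set $M$ satisfies $\mathsf{extends}\ X\ h$ if it has a partition as in (1) under some selection. All other rules are unchanged, and there is a single stratum.

Disjunctive schemas add no expressive power.

**Proposition 1.** Every disjunctive schema of size $N$ is equivalent to a stratified schema of size $2^{O(N)}$.

## 4 From schemas to monotone circuits

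### 4.1 Satisfaction at one node

Once the lower strata are known, a stratum acts at each node as a monotone circuit.

**Lemma 1.** Let $S$ be a stratified schema of size $s$, let $Z_i$ be a stratum, and let $v$ be a node of out-degree at most $d$. Fix the labels that the objects of $v$ have in strata below $i$. Then the set of $z\in Z_i$ for which $v$ satisfies $\mathrm{def}^*(z)$ is computed by a monotone circuit from the bits "object $o$ has label $z'$", where $z'\in Z_i$. The size of the circuit is

1. $O(s^4)$ if $d\le2$;
2. $O(3^d s^2)$ if $S$ is diamond-free.

This lemma alone gives no lower bound, because the lower strata may depend on the input and may be negated. We need a family of inputs on which they are constant.

### 4.2 Networks

Fix a non-constant monotone function $f:\{0,1\}^n\to\{0,1\}$.

**Definition 4 (network).** A *network* is a finite set of vertices, each of which is a *sink* or a *cell*. Every cell has a list of $n$ successor vertices, with repetitions and cycles allowed. One cell is the *root*. The *values* of the vertices form the greatest Boolean assignment in which sinks have value $0$ and each cell has the value of $f$ on the values of its successors. The value of the network is the value of its root.

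*Example 1.* A cell whose successors are all sinks has value $0$. A cell that is its own successor in all $n$ positions has value $1$.

The *encoding of width $d$* of a network is an RDF graph. For each cell $v$ with successors $v_1,\dots,v_n$, it has fresh nodes $o_1,\dots,o_d,\ell_1,\dots,\ell_n$ and the triples

$$
\begin{aligned}
&(v,p,o_j),\ \ (o_j,\mathit{next},\ell_1)&&(1\le j\le d),\\
&(\ell_i,\mathit{next},\ell_{i+1})&&(1\le i<n),\\
&(\ell_i,\mathit{val},v_i)&&(1\le i\le n).
\end{aligned}
$$

Sinks have no outgoing triples. All out-degrees are at most $\max(d,2)$.

A label $z$ *evaluates $f$ with width $d$* if, for every network and every naming of the nodes of its encoding by distinct IRIs, the root conforms to $z$ exactly when the network has value $1$.

### 4.3 Removing negation

**Theorem 1.** Suppose that a label of a stratified schema of size $s$ evaluates $f$ with width $d$. Let $\kappa\ge1$ bound the sizes of the circuits of Lemma 1 for out-degree $\max(d,2)$. Then
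$$\mathrm{mon}(f)=O\big(s\,(n+d)\,\kappa\big).$$

The proof compares one network of value $1$ with networks of value $0$ that imitate it on as many strata as possible. We now describe how that network is chosen.

Fix the schema and the width. The schema has finitely many node constraints, so they are all constant on some infinite set of IRIs. We name all nodes from this set. The *type* $\mathrm{tp}(A)$ of a network $A$ is the set of labels to which its root conforms. It does not depend on the naming. For a set of labels $\alpha$, we write $\alpha_i$, $\alpha_{<i}$ and $\alpha_{\le i}$ for its parts in the indicated strata.

A *context* $U$ is a network with an additional vertex, the *hole*, which has no successors. We obtain $U(A)$ by identifying the hole with the root of a disjoint copy of $A$. We obtain $U^\omega$ by identifying the hole with the root of $U$ itself. A context is *faithful* if, for both $b=0$ and $b=1$, giving the hole the value $b$ gives the root the value $b$.

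**Lemma 2.** There is a faithful context $E$ such that $E^\omega$ has value $1$ and its type $\theta$ has the following properties, for all networks $A,B$ and all $i$.

1. If $\mathrm{tp}(A)_{\le i}=\mathrm{tp}(B)_{\le i}$, then $\mathrm{tp}(E(A))_{\le i}=\mathrm{tp}(E(B))_{\le i}$.
2. If $\mathrm{tp}(A)_{<i}=\theta_{<i}$, then $\mathrm{tp}(E(A))_{<i}=\theta_{<i}$ and $\mathrm{tp}(E(A))_i\subseteq\theta_i$.
3. For every faithful context $V$, we have $\mathrm{tp}(E(V(E^\omega)))=\theta$.

Consider the first stratum on which $E^\omega$ cannot be imitated. Item 2 supplies representatives of $0$ and $1$ that agree below this stratum and are ordered on it. On inputs built from them, the stratum is a monotone circuit. Items 1 and 3 force this circuit to notice every change of value from $0$ to $1$. We extract $f$ by applying it to a disjunction of more copies of $f$ than there are labels.

## 5 Lower bounds

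Both constructions read the successors of a cell with the rules
$$T\to\mathit{true},\qquad y_0\to\langle \mathit{val}\,@z\rangle,\qquad y_i\to\langle \mathit{next}\,@y_{i-1}\rangle\quad(1\le i\le n). \tag{2}$$
We say that a typing *presents* $a\in\{0,1\}^n$ at a cell if every node has label $T$, and each of the objects $o_1,\dots,o_d$ of the cell has label $y_i$ exactly when $a_i=1$.

**Lemma 3.** Consider a stratified or disjunctive schema without $\mathsf{not}$, $\mathsf{extra}$ or abstract labels that contains the rules (2). Suppose that no sink satisfies $\mathrm{def}(z)$, and that a cell at which $a$ is presented satisfies $\mathrm{def}(z)$ exactly when $f(a)=1$. Then $z$ evaluates $f$ with width $d$.

### 5.1 Extending disjunctions

Let $q$ be a prime power and $\delta=\lfloor\frac12\sqrt{q/\ln q}\rfloor$. Andreev's function $\mathrm{POLY}_q$ has a variable $a_{\xi,\eta}$ for each pair $(\xi,\eta)\in\mathbb F_q^2$. It is true if some polynomial $Q$ of degree less than $\delta$ has $a_{\xi,Q(\xi)}=1$ for all $\xi$. Alon and Boppana [3] proved that $\mathrm{mon}(\mathrm{POLY}_q)\ge q^{\Omega(\delta)}$, which is at least $2^{\Omega(\sqrt q)}$.

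**Theorem 2.** For infinitely many $N$ there is a disjunctive schema of size $N$ such that every stratified schema equivalent to it on graphs of out-degree at most two has size $2^{\Omega(N^{1/4})}$.

*Proof.* Suppose that $f(a)=1$ exactly when a CNF formula $\Phi(a,\bar w)$ is satisfied by some assignment to the auxiliary variables $\bar w$, and that the variables $a_i$ occur only positively in $\Phi$. We add to (2) the rules

$$
\begin{aligned}
x_0&\to\mathsf{extends}\ \_\ \langle p\,@T\rangle\\
x_w&\to\mathsf{extends}\ x_0\ \langle\varepsilon\rangle\ \ \mathsf{or}\ \ \mathsf{extends}\ \_\ \langle\varepsilon\rangle&&\text{for each }w\text{ in }\bar w\\
z&\to\mathsf{extends}\ \{x_0\}\cup\{x_C: C\text{ a clause of }\Phi\}\ \ \mathsf{closed}\,\langle\varepsilon\rangle .
\end{aligned}
$$

The label $x_C$ has one alternative for each literal of $C$:

| literal | alternative |
|---|---|
| $w$ | $\mathsf{extends}\ x_w\ \langle\varepsilon\rangle\ \mathsf{and}\ \langle p\,@T\rangle$ |
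| $\neg w$ | $\mathsf{extends}\ x_w\ \langle\varepsilon\rangle\ \mathsf{and}\ \mathsf{closed}\,\langle\varepsilon\rangle$ |
| $a_i$ | $\mathsf{extends}\ x_0\ \langle\varepsilon\rangle\ \mathsf{and}\ \langle p\,@y_i\rangle$ |

The schema has size $\Theta(n+|\Phi|)$. We use width $1$.

A sink does not satisfy $\mathrm{def}(z)$, since $x_0$ requires a triple. At a cell, the partition (1) must give the only triple to $x_0$ and leave all other parts empty. Read a selection as making $w$ true when $x_w$ takes its first alternative. The restriction of a child of $x_w$ is then evaluated on the triple if $w$ is true, and on the empty set otherwise. Hence, when $a$ is presented, the restriction of $x_C$ holds exactly when the selected literal of $C$ is true. Some selection succeeds exactly when $f(a)=1$. By Lemma 3, $z$ evaluates $f$.

Now take $f=\mathrm{POLY}_q$ with $q$ a power of two. Given the bits of the coefficients of $Q$, a Boolean circuit computes all the bits $w_{\xi,\eta}=[Q(\xi)=\eta]$ as follows. For each $\xi$, it uses $O(\delta\log^2q)$ gates for Horner's rule and $O(q)$ gates for a decoder. This is $O(q^2)$ gates in total. Let $\Phi$ have an auxiliary variable for each input and gate of this circuit, the clauses expressing that each gate is computed correctly, and the clauses $\neg w_{\xi,\eta}\vee a_{\xi,\eta}$. The resulting schema has size $N=\Theta(q^2)$.

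An equivalent stratified schema of size $s$ also evaluates $f$ with width $1$, because the encodings have out-degree at most two. Theorem 1 and Lemma 1(1) give $2^{\Omega(\sqrt q)}\le O(q^2s^5)$. Thus $s\ge2^{\Omega(\sqrt q)}$. ∎

### 5.2 Sharing ancestors

The function $\mathrm{CLIQUE}_{m,k}$ has $n=\binom m2$ variables, describing a graph on $\{1,\dots,m\}$. It is true if that graph has a clique of size $k$. By Cavalar, Kumar and Rossman [6], there is a constant $\gamma>0$ such that $\mathrm{mon}(\mathrm{CLIQUE}_{m,k})\ge m^{\gamma k}$ for all sufficiently large $k$ and all $m\ge k^4$.

Number the pairs $\{i,j\}$ from $1$ to $n$, and write $y_{ij}$ for the corresponding label of (2). The schema $S_{m,k}$ consists of (2) and the following rules, where $1\le i\le m$ in the first and $1\le i<j\le m$ in the second:

$$
\begin{aligned}
x_i&\to\mathsf{extends}\ \_\ \langle\varepsilon\mid p\,@T\rangle\\
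x_{ij}&\to\mathsf{extends}\ x_i,x_j\ \langle\varepsilon\rangle\ \ \mathsf{and}\ \ \langle\varepsilon\mid p\,@T\mid(p\,@y_{ij}\,;\,p\,@y_{ij})\rangle\\
z&\to\mathsf{extends}\ \{x_{ij}:i<j\}\ \mathsf{closed}\,\langle\varepsilon\rangle\ \ \mathsf{and}\ \ \langle\underbrace{p\,@T\,;\cdots;\,p\,@T}_{k}\rangle .
\end{aligned}
$$

It is well-defined in the sense of [5], and its hierarchy has three levels.

**Theorem 3.** For all sufficiently large $k$ and all $m\ge k^4$, the schema $S_{m,k}$ has size $N=\Theta(m^2)$, and the smallest equivalent diamond-free stratified schema has size $N^{\Theta(k)}$. The lower bound holds even for equivalence on graphs of out-degree at most $k$. For $m=k^4$, it is $2^{\Omega(N^{1/8})}$.

*Proof.* Suppose that every node has label $T$. A node satisfying $\mathrm{def}(z)$ has exactly $k$ triples, all with property $p$. In the partition (1), only the labels $x_i$ receive triples, and each receives at most one. So a partition is a bijection between the triples and a set $K\subseteq\{1,\dots,m\}$ of size $k$. The restriction of $x_{ij}$ holds automatically unless $i,j\in K$. In that case it requires both objects to have label $y_{ij}$.

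By Lemma 3, $z$ evaluates $\mathrm{CLIQUE}_{m,k}$ with width $k$. For an equivalent diamond-free stratified schema of size $s$, Theorem 1 and Lemma 1(2) give
$$m^{\gamma k}\le O(m^2\,3^k s^3).$$
For large $k$ and $m\ge k^4$ we have $m^23^k\le m^{\gamma k/2}$. Hence $s\ge m^{\Omega(k)}$.

For the upper bound, keep the rules (2). For every $k$-set $K$ and every $i\in K$, define a simple label $y_{K,i}$ by the conjunction of $\mathrm{def}(y_{ij})$ over $j\in K\setminus\{i\}$. Let $e_K$ join the constraints $p\,@y_{K,i}$, for $i\in K$, with the operator $;$. Define $z$ by the closed shape whose triple expression is the choice among all $e_K$. The label $y_{K,i}$ holds exactly where all the corresponding $y_{ij}$ hold, so this expresses the condition of the first paragraph. The schema uses no inheritance and has size $O(k^2m^k)$. ∎

## 6 Discussion

**Design choices.** Theorem 2 shows that the ban on extending disjunctions can cost a schema author an exponential amount of space. Its construction also gives a reason for the ban. With no variables $a_i$, it reduces satisfiability to validating a single triple against a disjunctive schema. In the language of [5], Lemma 1(1) handles such a node with a circuit of polynomial size. Theorem 3 supports the other decision of [5]: shared ancestors cannot be replaced at polynomial cost by any combination of the remaining constructs.

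**Limitations.** Our schemas are recursive, and the proof uses cyclic graphs that depend on the competing schema and may be large. We claim no bound for equivalence on acyclic graphs only. The proof also needs the labels of a node to depend only on the nodes reachable from it. It therefore does not cover the inverse triple constraints of the ShEx specification, which are absent from [5].

Theorem 2 uses alternatives with different parents. It does not concern a choice between plain triple expressions, which can already be written with $\mid$. A gap remains between its exponent $N^{1/4}$ and the exponent $N$ of Proposition 1.

**Related work.** The closest work is [5], which defines the language and discusses disjunctions, but gives no size bounds. For ShEx without inheritance, the complexity of validation is studied in [13, 2], and expressive power in [13, 1]. Validation for PG-Schema, which has its own form of inheritance, is studied in [7]. Gelade and Neven [9] prove succinctness gaps for operators on regular expressions. We know of no published size lower bound against ShEx schemas that may use inheritance.

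The circuit bounds that we use [3, 6] build on Razborov's method of approximations [12]. Existentially quantified formulas that are positive in their inputs, as in Theorem 2, are the monotone nondeterminism of Grigni and Sipser [10].

Theorem 1 is close in spirit to the result of Ikenmeyer et al. [11] that hazard-free circuits for a monotone function are no smaller than monotone ones. Our setting has the additional difficulty that lower strata can run recursive computations of their own and pass on the negated results. Lemma 2 deals with this through a standard argument on idempotents of finite semigroups, combined with $\omega$-powers as in Wilke's algebras [14]. The use of a disjunction of many instances follows the pattern of lower bounds for instance compression [8].

**Conclusions.** Diamond-free schemas, the schemas of [5], and their extension with disjunctions are separated by gaps of the form $2^{N^{\Omega(1)}}$. Apart from its fixed-point semantics, Theorem 1 uses the language only through Lemma 1. It can thus serve to assess other proposed constructs for recursive schemas.

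## Appendix

**Proposition 1.** For every selection $\lambda$ and every extendable label $x$, add an extendable label $x^\lambda$. Its definition is the alternative that $\lambda$ picks for $x$, with each parent $x'$ renamed to $x'^\lambda$. Then make $x$ a simple label. In its definition, replace each $\mathsf{extends}\ X\ h$ by the disjunction, over all $\lambda$, of $\mathsf{extends}\ \{x'^\lambda:x'\in X\}\ h$.

By Definition 3, the definition of each old label is satisfied by the same nodes as before, under every typing. No triple constraint refers to a new label. So the maximal typings agree on the old labels. There are at most $2^N$ selections, and one stratum suffices. ∎

**Lemma 1.** We first allow NOT gates. Consider the sub-expressions of $S$ that appear in the unfoldings of $\mathrm{def}^*(z)$ for $z\in Z_i$. There are $O(s)$ of them. For each such expression $u$ and each subset $M$ of the neighbourhood, we compute a bit $[u,M]$ telling whether $M$ satisfies $u$.

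- For $\varepsilon$, triple constraints and node constraints, this bit is a constant or an input. Choice and the Boolean operators need one gate.
- $[e;e',M]$ is the OR of $[e,M_1]\wedge[e',M\setminus M_1]$ over all $M_1\subseteq M$.
- $[e^*,\emptyset]=1$. For $M\neq\emptyset$, the bit $[e^*,M]$ is the OR of $[e,M_1]\wedge[e^*,M\setminus M_1]$ over all non-empty $M_1\subseteq M$.
- For a shape $h$, whether a triple is ignorable is a constant. Indeed, if its property is not extra, this does not depend on the typing. If it is extra, this depends only on negative occurrences, hence on lower strata. So $[h,M]$ is the OR of $[e,M_0]$ over a fixed family of subsets $M_0\subseteq M$.

Each of these expressions costs $O(3^d)$ gates over all $M$. The outputs for abstract labels cost $O(s^2)$ further gates. It remains to treat $\mathsf{extends}\ X\ h$.

If $d\le2$, there are $O(s^2)$ partitions (1), and each is checked by an AND of $O(s)$ bits. Summing over all sub-expressions gives $O(s^4)$.

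If $S$ is diamond-free, we use an additional bit $[x,M]$ for each label $x$ in one of the sets $\mathrm{anc}(X)$. It tells whether $M$ can be distributed over $\mathrm{anc}(x)$ so that all triple expressions and restrictions of these labels hold. The parents of $x$ have disjoint ancestor sets. Hence $[x,M]=1$ exactly when $M$ satisfies $\mathrm{restr}(x)$, if present, and splits into a part satisfying $\mathrm{te}(x)$ and, for each parent $x'$, a part $M_{x'}$ with $[x',M_{x'}]=1$. The expression $\mathsf{extends}\ X\ h$ is a split of the same kind, with $h$ in place of $\mathrm{te}(x)$. Altogether these are $O(s)$ binary splits, each costing $O(3^d)$ gates.

The circuit is acyclic because unfoldings are finite and the parent relation is acyclic. A path from an output to an input of stratum $i$ follows a branch of an unfolding, so by Definition 1 it crosses an even number of NOT gates. Pushing negations down by De Morgan's laws at most doubles the size and leaves no negated input. ∎

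**Lemma 2.** We use the following standard fact. In a monotone system $\mathbf x=F(\mathbf x)$, $\mathbf y=G(\mathbf x,\mathbf y)$ over finite lattices, the greatest solution is found by taking the greatest solution for $\mathbf x$ and then the greatest solution for $\mathbf y$. Applied to each stratum, it shows that attaching a context above a network does not change the typing of that network, and that the typing of the context depends only on the type of the network. The same holds for values.

*Contexts as maps.* Let $Z$ be the set of all labels. For a context $U$ and $\alpha\subseteq Z$, prescribe the labels $\alpha$ at the hole and compute the maximal typing of the other nodes. Let $\hat U(\alpha)$ be the set of labels of the root. By the fact above, $\mathrm{tp}(U(A))=\hat U(\mathrm{tp}(A))$, and plugging one context into another composes their maps.

Each such map $F$ is *layered*: $F(\alpha)_i$ depends only on $\alpha_{\le i}$, and is monotone in $\alpha_i$ when $\alpha_{<i}$ is fixed. This proves item 1 for every context.

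For a layered map $F$, define $\mu=\nu(F)$ one stratum at a time, by letting $\mu_i$ be the greatest fixed point of
$$\varphi_i:\ \beta\mapsto F(\mu_{<i}\cup\beta)_i\qquad(\beta\subseteq Z_i).$$
Then $F(\mu)=\mu$. We need two identities:
$$\nu(F^j)=\nu(F)\quad(j\ge1),\qquad\qquad \mathrm{tp}(U^\omega)=\nu(\hat U). \tag{3}$$

For the first, suppose that the two sides agree below stratum $i$. The map $F$ preserves the lower part $\mu_{<i}$, so the map associated with $F^j$ on stratum $i$ is $\varphi_i^j$. The greatest fixed points of $\varphi_i$ and $\varphi_i^j$ are both the limit of the decreasing sequence $Z_i,\varphi_i(Z_i),\varphi_i^2(Z_i),\dots$

For the second, let $F=\hat U$. We show by induction on the strata that the maximal typing of $U^\omega$ equals that of $U$ with $\mu$ at the hole. Assume this below stratum $i$. Let $\tau$ be stratum $i$ of the typing of $U^\omega$, and let $\beta$ be its set of labels at the root. For $\beta'\subseteq Z_i$, let $\tau_{\beta'}$ be stratum $i$ of the typing of $U$ with $\mu_{<i}\cup\beta'$ at the hole.

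The typing $\tau$ solves the equations whose greatest solution is $\tau_\beta$, so $\tau\subseteq\tau_\beta$. Hence $\beta\subseteq\varphi_i(\beta)$, which gives $\beta\subseteq\mu_i$ and $\tau\subseteq\tau_{\mu_i}$. Conversely, $\tau_{\mu_i}$ gives the root the labels $\mu_i$. So it solves the equations of $U^\omega$, and $\tau_{\mu_i}\subseteq\tau$. This proves (3).

*Choice of $E$.* Faithful contexts are closed under composition. They exist, since a cell whose successors are all the hole is faithful. Their maps therefore form a non-empty finite semigroup. Take an element whose image has the least cardinality. Some power of it is idempotent and has the same image. Let $E$ be a faithful context whose map is this power.

With value $1$ at the hole, the root of $E$ has value $1$. This assignment solves the equations of $E^\omega$, so $E^\omega$ has value $1$. By (3), its type is $\theta=\nu(\hat E)$.

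*Item 2.* Let $\alpha=\hat E(\mathrm{tp}(A))$. Since $\hat E$ is layered and fixes $\theta$, we have $\alpha_{<i}=\theta_{<i}$. Since $\hat E$ is idempotent, it also fixes $\alpha$. So $\alpha_i$ is a fixed point of the map $\varphi_i$ associated with $\hat E$, whose greatest fixed point is $\theta_i$.

*Item 3.* Let $F=\hat E\hat V\hat E$. Its image is contained in that of $\hat E$, so the two images are equal by minimality. As $F=F\hat E$, the map $F$ sends this image onto itself, and thus permutes it. Some power $F^j$ is the identity on it, which gives $F^j=F^j\hat E=\hat E$. By (3), $\nu(F)=\nu(\hat E)=\theta$. Therefore $\theta=F(\theta)=\hat E(\hat V(\theta))$. ∎

**Theorem 1.** If $f$ is a conjunction of variables, then $\mathrm{mon}(f)\le n$ and we are done. Otherwise $f$ has two distinct minimal true inputs, which we view as sets $I,J\subseteq\{1,\dots,n\}$. Take $E$ and $\theta$ from Lemma 2.

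*Choosing a stratum.* Call $i\in\{0,\dots,r\}$ *imitable* if some network $A$ of value $0$ has $\mathrm{tp}(A)_{\le i}=\theta_{\le i}$. The index $0$ is imitable by Example 1. The index $r$ is not, because the label that evaluates $f$ belongs to $\theta$ and to the type of no network of value $0$. Fix $i$ such that $i-1$ is imitable, by a network $A$, and $i$ is not.

Put $A_0=E(A)$ and $A_1=E^\omega$. They have values $0$ and $1$, and Lemma 2(2) gives
$$\mathrm{tp}(A_0)_{<i}=\mathrm{tp}(A_1)_{<i},\qquad \mathrm{tp}(A_0)_i\subseteq\mathrm{tp}(A_1)_i. \tag{4}$$

*A disjunction of copies.* One cell can compute the OR of two vertices. Its successors are the first vertex in positions $I\setminus J$, the second in positions $J\setminus I$, the root of $A_1$ in positions $I\cap J$, and the root of $A_0$ elsewhere. This works because $f(I)=f(J)=1$ and $f(I\cap J)=0$.

Let $t=|Z|+1$. For $a=(a^1,\dots,a^t)\in(\{0,1\}^n)^t$, we build a network $D_a$ from $A_0$, $A_1$ and $2t-1$ new cells. There is one cell for each block $a^j$. Its successors are the roots of $A_0$ or $A_1$, according to the bits of $a^j$. The other $t-1$ cells form a tree of ORs above these, and its top is the root. The value of $D_a$ is
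$$\Psi(a)=f(a^1)\vee\dots\vee f(a^t).$$
Define $g(a)=\mathrm{tp}(D_a)_i$.

*The map $g$ has a small monotone circuit.* The new cells contribute $(2t-1)(n+d+1)$ nodes to the encoding, and no cycle passes through them. Their labels are therefore computed bottom-up from the types of $A_0$ and $A_1$. By (4), their labels below stratum $i$ do not depend on $a$.

Consider a successor chosen by one bit of $a$, and a label $z'\in Z_i$. By (4) again, the statement that this successor has label $z'$ is either constant or equal to that bit. Composing the circuits of Lemma 1 thus gives a monotone circuit for $g$ with at most $(2t-1)(n+d+1)\kappa$ gates.

*The map $g$ notices changes of value.* We claim that
$$a\le a',\quad\Psi(a)=0,\quad\Psi(a')=1\quad\Longrightarrow\quad g(a)\subsetneq g(a'). \tag{5}$$
The inclusion holds by monotonicity. Suppose that $g(a)=g(a')$, so that $\mathrm{tp}(D_a)_{\le i}=\mathrm{tp}(D_{a'})_{\le i}$.

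Obtain a context $V$ from $D_a$ by redirecting to the hole all positions at which $a$ and $a'$ differ. Its root has value $\Psi(a)=0$ when the hole has value $0$, and value $\Psi(a')=1$ when the hole has value $1$. So $V$ is faithful. Moreover $\mathrm{tp}(V(A_1))=\mathrm{tp}(D_{a'})$, since both are computed bottom-up from the same types. Items 1 and 3 of Lemma 2 give
$$\mathrm{tp}(E(D_a))_{\le i}=\mathrm{tp}(E(V(A_1)))_{\le i}=\theta_{\le i}.$$
But $E(D_a)$ has value $0$, and $i$ is not imitable. This contradiction proves (5).

*Extracting $f$.* Start with $a=0$ and process the blocks $j=1,2,\dots$ in order. Write $a[j{:=}b]$ for $a$ with block $j$ replaced by $b$. If some $b$ with $f(b)=0$ makes $g(a[j{:=}b])$ strictly larger than $g(a)$, make this replacement and move to the next block. Otherwise stop.

The set $g(a)$ can grow at most $|Z|=t-1$ times, so we stop at some block $j\le t$. At that point $\Psi(a)=0$ and $a^j=0$. If $f(b)=0$, then $g(a[j{:=}b])=g(a)$, by monotonicity and because we stopped. If $f(b)=1$, then $g(a[j{:=}b])\supsetneq g(a)$ by (5). Hence
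$$f(b)=\bigvee_{z'\in Z_i\setminus g(a)}\big[\,z'\in g(a[j{:=}b])\,\big].$$
With $a$ fixed, this is a monotone circuit in $b$ with at most $(2t-1)(n+d+1)\kappa+|Z|$ gates. Since $|Z|\le s$, the theorem follows. ∎

**Lemma 3.** The schema needs only one stratum. In its maximal typing, the rules (2) imply that $o_j$ has label $y_i$ exactly when $\ell_i$ has label $y_0$, that is, exactly when $v_i$ has label $z$. By the hypothesis, the vertices with label $z$ then form a solution of the network equations. So they all have value $1$.

Conversely, give $T$ to all nodes and $z$ to the vertices of value $1$. Then give $y_0,\dots,y_n$, in this order, to the nodes that satisfy their definitions. This typing presents at each cell the values of its successors. Every node therefore satisfies the definitions of all its labels. By the Knaster–Tarski theorem, the typing is contained in the maximal one. ∎
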